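\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\cL}{\mathcal L}

\begin{document}
\title[Formulas for high-pass filters]
{High-pass filters, selection functions, and the topological complexity
of the matrix completion problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 42C40; Secondary 55M30, 55P35, 46L99}

\begin{abstract}
A continuous low-pass filter for an $n\times n$ integer dilation matrix of
determinant $\pm q$ is known to have continuous high-pass filters if $q=2$ or
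$n<2q-1$. We ask how many formulas, each continuous for the uniform norm on its
own domain, are needed to produce them. One formula suffices if $q=2$, and
$q-1$ suffice if $n=1$. We show that in every other case no finite number
suffices. If $q\ge3$ and $2\le n<2q-1$, then at least $c(\log L)^{n-1}$
formulas are needed for the filters with Lipschitz constant at most $L$, even if
only smooth filters which generate orthonormal scaling functions are considered.
The obstruction lies in the mod $p$ homology of iterated loop spaces of the
sphere $S^{2q-1}$.
\end{abstract}
\maketitle

To pass from a multiresolution analysis to a wavelet basis one must complete a
low-pass filter $h_0$ by high-pass filters $h_1,\dots,h_{q-1}$, where
$q=|\det A|$ and $A$ is the $n\times n$ dilation matrix. This amounts to finding
a unitary matrix function on $\T^n$ with a prescribed first column. For regular
filters it can be done whenever $n<2q-1$, by an argument of Gr\"ochenig
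\cite{Gr} (see theorem 5.15 of \cite{Wo}, and \cite{Ch}, \cite{CG}). Packer and
Rieffel \cite{PR} proved the same for continuous filters by means of
cancellation of projective modules, and showed by an example with $n=5$ and
$q=3$ that some restriction on $n$ is needed.

For $q=2$ the high-pass filter is given by one simple formula. Riemenschneider
and Shen \cite{RS} found such a formula for dilation by $2$ in dimensions $2$
and $3$, for filters with a symmetry. But Bratteli and Jorgensen (section 2 of
\cite{BJ}) observed that a formula which acts pointwise cannot in general be
continuous, and a related use of vector fields on spheres occurs in \cite{Ch}.
Packer and Rieffel point out that their proof is not algorithmic, and that
because of such obstructions the high-pass filters cannot be expected to depend
continuously on $h_0$.

These observations concern a single formula, whereas an algorithm is allowed to
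distinguish cases. There is no continuous way to complete a unit vector in
$\mathbb C^3$ to a unitary matrix, yet two formulas and one test will do it. So
one may hope to improve the theorem of \cite{PR} to a finite list of continuous
formulas, one of which applies to each low-pass filter. The purpose of this
paper is to determine when this is possible.

In Section 1 we define the least number $\kappa$ of formulas needed for a family
of filters. A formula may use the whole function $h_0$, not just its values at
one point, and its domain may be an arbitrary set of filters. In Section 2 we
show that $\kappa=1$ if $q=2$ and that $\kappa\le q-1$ if $n=1$. Our main
theorem, in Section 3, says that in {\bf all} other cases $\kappa$ is {\bf
infinite}, even though we discard the filters which have no completion. More
precisely, if $q\ge3$ and $2\le n<2q-1$, then for the filters with Lipschitz
constant at most $L$ we have
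$$
c(\log L)^{n-1}\;\le\;\kappa\;\le\;CL^n
$$
for large $L$. For $n\ge 2q-1$ the lower bound holds with exponent $2q-3$. We
know of no earlier lower bound for this problem beyond the failure of a single
formula. The homological part of the proof occupies Section 4.

In Section 5 we show, for $q\ge3$ and $2\le n<2q-1$, that the lower bound
already holds for smooth filters which generate orthonormal scaling functions.
For dilation by $2$ in the plane these scaling functions can be taken to be
real-valued, band-limited Schwartz functions. We also obtain a lower bound for
the number of branches of an algorithm which completes nearly orthonormal
trigonometric polynomials. We do not treat the class of exactly orthonormal
trigonometric polynomials.

The number $\kappa$ is a genus in the sense of Schwarz \cite{Sch}, to whom its
estimation by cup products is due. The idea of using the genus to count the
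branches of an algorithm is Smale's \cite{Sm}, who applied it to finding the
roots of a polynomial. The homology of $\Omega^2SU(q)$ was computed by Yamaguchi
\cite{Ya}, and the case $d=2$ of our Proposition \ref{classes} can be extracted
from that computation. We give a short direct proof of this case, which is all
that is needed to see that $\kappa$ is infinite. To obtain the higher powers of
$\log L$ we use the Mitchell--Richter splitting of $\Omega SU(q-1)$.

\section{Filters, completions, and selection functions}

Let $A$ be an $n\times n$ integer matrix whose eigenvalues all have modulus
greater than $1$. Set $q=|\det A|$, $r=q-1$ and $B=A^T$. Let $F$ be the kernel
of $B$ acting on $\T^n=\R^n/\Z^n$, a group of order $q$. The letters $c$, $C$
denote positive constants depending only on $A$, which may change from line to
line. As in \cite{PR}, we view $C(\T^n)$ as a module over the algebra of
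$F$-invariant functions, with the inner product
$$
\langle f,g\rangle(x)=\sum_{w\in F}f(x+w)\,\overline{g(x+w)}.
$$

\begin{definition}
A {\bf low-pass filter} is an $h\in C(\T^n)$ with $\langle h,h\rangle=1$ and
$h(0)=1$. A {\bf completion} of $h=h_0$ is a family $h_1,\dots,h_r\in C(\T^n)$
such that $\langle h_i,h_j\rangle=\delta_{ij}$ for $0\le i,j\le r$. We let $\cL$
be the set of low-pass filters which have a completion, and $\cL(L)$ the set of
those among them with Lipschitz constant at most $L$.
\end{definition}

By theorem 3.1 of \cite{PR}, if $q=2$ or $n<2q-1$ then every low-pass filter
belongs to $\cL$, and every smooth one has a smooth completion.

As $l$ runs through coset representatives for $\Z^n/A\Z^n$, the functions
$q^{-1/2}e^{2\pi i l\cdot x}$ form an orthonormal module basis. On applying a
constant real orthogonal matrix we obtain an orthonormal basis $g_0,\dots,g_r$
of trigonometric polynomials, with real coefficients, such that
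$g_j(0)=\delta_{0j}$. Each $h\in C(\T^n)$ has a unique expression
\begin{equation}\label{poly}
h(x)=\sum_{j=0}^r v_j(Bx)g_j(x),\qquad v_j(Bx)=\langle h,g_j\rangle(x).
\end{equation}
Let $S=S^{2r+1}$ be the unit sphere of $\mathbb C^q$, with base point the first
basis vector $e$. Under \eqref{poly} the low-pass filters correspond to the
continuous maps $v:\T^n\to S$ with $v(0)=e$, and their completions correspond to
the continuous maps $U:\T^n\to U(q)$ with $Ue=v$. This correspondence is a
homeomorphism for the uniform norms, and it changes Lipschitz constants $L\ge1$
by at most a constant factor. We will use it freely. All spaces of functions
carry the uniform topology.

\begin{definition}
Let $X$ be a metric space and $\varphi:X\to C(\T^n,S)$ a continuous map. A {\bf
selection function} on a subset $X_0$ of $X$ is a continuous map $a\mapsto U_a$
from $X_0$ to $C(\T^n,U(q))$ such that $U_ae=\varphi(a)$. We let
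$\kappa(\varphi)$ be the least number of subsets, each having a selection
function, which cover $X$. It is $\infty$ if there is no such finite cover. If
$X$ is a set of low-pass filters and $\varphi$ is the inclusion, we write
$\kappa(X)$.
\end{definition}

Clearly $\kappa(\varphi)\le\kappa(X')$ whenever $\varphi$ takes its values in
$X'$. Note also that if $M$ is an invertible matrix function with first column
$v:\T^n\to S$, then the Gram--Schmidt process gives a completion of $v$ which
depends continuously on $M$. So $\kappa$ does not decrease if we ask only for a
module basis rather than an orthonormal one. The next lemma is a special case of
general facts about the genus (see \cite{Sch}, \cite{GC}).

\begin{lemma}\label{open}
The number $\kappa(\varphi)$ is unchanged if the subsets are required to be
open. It depends only on the homotopy class of $\varphi$.
\end{lemma}

\begin{proof}
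Let a selection function on $X_0$ be given. For $a\in X_0$ choose
$\varepsilon_a>0$ such that $\|\varphi(y)-\varphi(a)\|<1/4$ for $y\in X$ within
$\varepsilon_a$ of $a$, and $\|U_{a'}-U_a\|<1/4$ for $a'\in X_0$ within
$2\varepsilon_a$ of $a$. Let $O$ be the union of the open balls with centers $a$
and radii $\varepsilon_a$, and let $\{\lambda_a\}$ be a locally finite partition
of unity on $O$ subordinate to these balls. For $y\in O$ let $M_y$ be
$\sum_a\lambda_a(y)U_a$ with its first column replaced by $\varphi(y)$. Among
the $a$ with $\lambda_a(y)\ne0$ take one for which $\varepsilon_a$ is largest.
Then $\|M_y-U_a\|<1/2$, so $M_y$ is invertible. The Gram--Schmidt process now
gives a selection function on $O$.

The map $U(q)\to S$ is a Hurewicz fibration, and hence so is
$C(\T^n,U(q))\to C(\T^n,S)$. Thus selection functions can be carried along any
homotopy of $\varphi$.
\end{proof}

\section{When finitely many selection functions suffice}

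\begin{proposition}\label{upper}
If $q=2$ then $\kappa(\cL)=1$. If $n=1$ then $\kappa(\cL)\le q-1$. For every $A$
and every $L\ge1$ we have $\kappa(\cL(L))\le CL^n$.
\end{proposition}

\begin{proof}
For $q=2$ we use the familiar second column $(-\bar v_1,\bar v_0)$.

Let $n=1$, and view $v$ as a loop $[0,1]\to S$ at $e$. A path-lifting function
for $SU(q)\to S$ gives paths $G_v$ in $SU(q)$, depending continuously on $v$,
with $G_v(0)=I$ and $G_v(t)e=v(t)$. Then $G_v(1)$ lies in the stabilizer $SU(r)$
of $e$. We now borrow a device of Singhof \cite{Si}. Choose distinct numbers
$\lambda_1,\dots,\lambda_r$ of modulus $1$ whose product is not $1$. No element
of $SU(r)$ has all of them as eigenvalues. On the set of $v$ for which
$\lambda_i$ is not an eigenvalue of the $r\times r$ matrix $G_v(1)$, this matrix
has a continuous skew-Hermitian logarithm, and
$$
U_v(t)=G_v(t)\exp\bigl(-t\log G_v(1)\bigr)
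$$
is a selection function. Here the exponential is extended so as to fix $e$.

For the last assertion let $\tau(v)\in\R^N$ list the values of $v$ on a grid.
With $N\le CL^n$ we can arrange that $\|v-v'\|\le|\tau(v)-\tau(v')|+1/4$ on
$\cL(L)$. Cover $\R^N$ by $N+1$ open sets, each a disjoint union of open pieces
of diameter less than $1/4$. For each piece which meets $\tau(\cL(L))$ fix one
filter lying over it, and a completion $U$ of that filter. For any $v$ over the
same piece, replace the first column of $U$ by $v$ and apply the Gram--Schmidt
process. This gives $N+1$ selection functions.
\end{proof}

We remark that one redundant filter removes all difficulty. The $q$ functions
$g_j-\langle g_j,h\rangle h$ depend continuously on $h$, and they form a module
frame, in the sense of \cite{PR}, for the orthogonal complement of $h$. The
lower bounds which follow are thus a consequence of asking for a basis.

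\section{Selection functions and the homology of loop spaces}

Our main theorem is the following.

\begin{theorem}\label{main}
Suppose that $q\ge3$ and $n\ge2$, and set $d=\min(n,2q-2)$. Then
$$
\kappa(\cL(L))\;\ge\;c(\log L)^{d-1}
$$
for all sufficiently large $L$. Consequently $\kappa(\cL)$ is finite if and only
if $q=2$ or $n=1$.
\end{theorem}

From now on $q\ge3$. We fix a prime $p$ which divides $r=q-1$, and set $s=r/p$.
Homology and cohomology have coefficients in $\Fp$ unless we say otherwise. We
write $\pi:SU(q)\to S$ for the first-column map, and $\sigma$ for the homology
suspension. Let $I=[0,1]$, and view $\Omega^dS$ as the space of maps $I^d\to S$
which take the boundary to $e$. For $d\le n$ such a map defines a function on
$\T^n$ depending only on the first $d$ coordinates. This gives a map
$J:\Omega^dS\to C(\T^n,S)$, whose values are low-pass filters. We let
$\Lambda_d(L)$ be the subspace of $\Omega^dS$ consisting of the maps with
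Lipschitz constant at most $L$.

We recall some results of F.~Cohen (chapter III of \cite{CLM}). For
$1\le d\le2r$ the Pontryagin algebra $H_*(\Omega^dS)$ is free graded-commutative
(polynomial if $p=2$) on primitive generators. These are obtained from the class
of lowest positive degree by applying admissible strings of the Dyer--Lashof
operations $Q_i$, $1\le i\le d-1$, and, for odd $p$, of the operations
$\beta Q_i$, where $\beta$ is the Bockstein. The operation $Q_i$ takes degree
$m$ to degree $pm+i(p-1)$, and for odd $p$ it is defined when $m+i$ is even.
These operations preserve primitivity in $H_*(\Omega^dS)$. Up to non-zero
scalars, $\sigma$ commutes with $\beta$ and $\sigma Q_i=Q_{i-1}\sigma$, where
$Q_0$ is the $p$-th power. The primitive classes are spanned by the generators
and the $p^a$-th powers of the polynomial generators. It follows that
\begin{equation}\label{desusp}
\sigma:PH_*(\Omega^{d+1}S)\to PH_{*+1}(\Omega^dS)
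\quad\text{is onto for }1\le d<2r,
\end{equation}
where $P$ denotes the primitive classes.

\begin{lemma}\label{cup}
Let $2\le d\le\min(n,2r)$, and let $f:X\to\Omega^dS$ be a continuous map from a
metric space. Let $w_1,\dots,w_M\in H_*(\Omega^dS)$ be primitive classes of
distinct positive degrees, none of which is in the image of $(\Omega^d\pi)_*$.
If the product $w_1\cdots w_M$ is in the image of $f_*$, then
$\kappa(J\circ f)>M$.
\end{lemma}

\begin{proof}
Suppose that $J\circ f$ has a selection function on an open set $O$. We claim
that $f|_O$ lifts to $\Omega^dSU(q)$. Restrict each $U=U_a$ to the first $d$
coordinates, and divide its last column by its determinant. We obtain a periodic
map $U:I^d\to SU(q)$ with $U(x)e=e$ on the boundary. For $i=1,\dots,d$ in turn,
replace $U(x)$ by $U(x)U(x^{(i)})^{-1}$, where $x^{(i)}$ is $x$ with its $i$-th
coordinate set equal to $0$. This does not change the first column. It makes $U$
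the identity matrix on the faces $x_i=0$ and $x_i=1$, and it keeps $U$ the
identity on the faces already treated. This proves the claim.

Choose cohomology classes $\alpha_i$, of the same degrees as the $w_i$, with
$(\Omega^d\pi)^*\alpha_i=0$ and $\alpha_i(w_i)=1$. If $\kappa(J\circ f)\le M$,
then by Lemma \ref{open} and the claim $X$ is covered by open sets
$O_1,\dots,O_M$ such that $f^*\alpha_i$ vanishes on $O_i$. So $f^*\alpha_i$
comes from $H^*(X,O_i)$, and $f^*(\alpha_1\cdots\alpha_M)=0$.

On the other hand, since the $w_i$ are primitive, the $M$-fold coproduct of
$w_1\cdots w_M$ is the signed sum over all ways of distributing the $w_i$ among
$M$ tensor factors. Their degrees are positive and distinct, so only
$w_1\otimes\dots\otimes w_M$ pairs non-trivially with
$\alpha_1\otimes\dots\otimes\alpha_M$. Thus $\alpha_1\cdots\alpha_M$ takes the
value $\pm1$ on $w_1\cdots w_M$, which lies in the image of $f_*$. This is a
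contradiction.
\end{proof}

\begin{lemma}\label{lip}
Let $2\le d\le2r$ and $m\ge1$. Every class in $H_m(\Omega^dS)$ is in the image
of $H_m(\Lambda_d(Cm^C))$.
\end{lemma}

\begin{proof}
Let $V(L)$ be the image of $H_*(\Lambda_d(L))$. It is stable under $\beta$, and
the class of lowest positive degree lies in some $V(L_0)$. By concatenating $l$
loops on equal intervals we see that a product of $l$ elements of $V(L)$ lies in
$V(lL)$.

Let $\mathcal C$ be the space of $p$ disjoint little $d$-cubes in $I^d$. If $x$
comes from $\Lambda_d(L)$, then by its definition $Q_ix$ comes from the homology
of $\mathcal C\times_{\Sigma_p}\Lambda_d(L)^p$, under the map which inserts $p$
loops into the $p$ cubes. The space $\mathcal C/\Sigma_p$ has the homotopy type
of a finite complex. So the identity of $\mathcal C$ is equivariantly homotopic
to a map into a compact subset, on which all the sides of the cubes are at least
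$1/C$. Hence $Q_iV(L)\subset V(CL)$.

Each $Q_i$ or $\beta Q_i$ with $i\ge1$ at least doubles degrees. So a generator
of degree at most $m$ involves at most $\log_2m$ operations, and lies in
$V(L_0C^{\log_2m})$. A monomial of degree $m$ has at most $m$ factors.
\end{proof}

The classes which we need are supplied by the following result, whose proof is
given in the next section.

\begin{proposition}\label{classes}
Let $2\le d\le2r$. For each $m\ge1$ there are $m^{d-1}$ primitive classes in
$H_*(\Omega^dS)$, of distinct positive degrees at most $C^m$, none of which is
in the image of $(\Omega^d\pi)_*$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
The product of these $M=m^{d-1}$ classes has degree at most $m^{d-1}C^m$. By
Lemma \ref{lip} it comes from $\Lambda_d(C_1^m)$ for a suitable constant
$C_1>1$. Take $m=\lfloor\log L/\log C_1\rfloor$. Then Lemma \ref{cup} gives
\begin{equation}\label{basic}
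\kappa\bigl(J|_{\Lambda_d(L)}\bigr)\;\ge\;c(\log L)^{d-1}
\end{equation}
for large $L$. Since $d<2r+1$, each element of $\Omega^dS$ is homotopic to the
constant map, and so the corresponding filter has a completion. Thus $J$ carries
$\Lambda_d(L)$ into $\cL(CL)$, and the inequality of the theorem follows. The
last assertion follows from this and Proposition \ref{upper}.
\end{proof}

\section{Homology classes which do not lift to the unitary group}

Set $E=\Omega SU(q)$ and $Y=\Omega SU(r)$, and let
$\varpi=\Omega\pi:E\to\Omega S$. There is a fibration sequence
$$
\Omega^2SU(q)\xrightarrow{\ \Omega^2\pi\ }\Omega^2S\xrightarrow{\ \delta\ }
Y\longrightarrow E\xrightarrow{\ \varpi\ }\Omega S .
$$
By a theorem of Bott \cite{Bo},
$$
H_*(Y)=\Fp[b_1,\dots,b_{r-1}]\;\subset\;H_*(E)=\Fp[b_1,\dots,b_r],
$$
where $b_i$ is the image of the generator of $H_{2i}(\mathbb{CP}^r)$ under a
map $\mathbb{CP}^r\to E$. In particular the coproduct of $b_i$ is
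$\sum_l b_l\otimes b_{i-l}$, with $b_0=1$. Also $H_*(\Omega S)=\Fp[t]$, where
$t=\varpi_*b_r$, while $\varpi_*b_i=0$ for $0<i<r$. Let
$\gamma_l\in H^{2rl}(\Omega S)$ be dual to $t^l$. Then $\varpi^*\gamma_l$ is
dual to $b_r^l$ with respect to the basis of monomials.

The map $\mu\mapsto\mu^p$ is a Hopf algebra endomorphism of $H^*(E)$. Its
transpose $V$ is therefore a ring endomorphism of $H_*(E)$. By restricting to
$\mathbb{CP}^r$ we see that $Vb_i=b_{i/p}$ if $p$ divides $i$, and $Vb_i=0$
otherwise. In particular
\begin{equation}\label{frob}
\mu^p(b_r^k)=\mu(b_s^k)\qquad\text{for }\mu\in H^{2sk}(E).
\end{equation}

In this section $k$ is always a power of $p$, so that $t^k$ is primitive. Using
\eqref{desusp}, choose primitive classes $x_k\in H_{2rk-1}(\Omega^2S)$ and
$z_k\in H_{2rk-2}(\Omega^3S)$ with $\sigma x_k=t^k$ and $\sigma z_k=x_k$.

\begin{proof}[Proof of Proposition \ref{classes} for $d=2$]
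Let $\mu$ be dual to $b_s^k$ with respect to the basis of monomials. The map $V$
takes each monomial to a monomial or to $0$, and only $b_r^k$ goes to $b_s^k$.
Hence $\mu^p=\varpi^*\gamma_k$. Suppose that $x_k=(\Omega^2\pi)_*y$. Cup
products of classes of positive degree vanish on suspensions, so
$$
1=\gamma_k(t^k)=(\varpi^*\gamma_k)(\sigma y)=\mu^p(\sigma y)=0,
$$
which is absurd. So the classes $x_k$, for $k=1,p,\dots,p^{m-1}$, have the
required properties.
\end{proof}

For $d\ge3$ we will apply further operations to the $z_k$. To show that the
resulting classes do not lift, we map them into a space of the form
$QW=\Omega^\infty\Sigma^\infty W$, in whose homology the operations act freely.
We begin with two lemmas of a standard kind. For a class $y$ of odd degree in a
double loop space, set $\zeta y=y^2$ if $p=2$ and $\zeta y=\beta Q_1y$ if $p$ is
odd. This operation is natural for double loop maps, and $\zeta y$ has the even
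degree $p(|y|+1)-2$.

\begin{lemma}\label{free}
Let $W$ be a connected space whose homology has finite type, and let
$y\in H_*(QW)$ be a non-zero primitive class. If $|y|$ is even then $y^p\ne0$.
If $|y|$ is odd then $\zeta y\ne0$.
\end{lemma}

\begin{proof}
We use the description of $H_*(QW)$ in section I.4 of \cite{CLM}. For $p=2$ it
is a polynomial algebra, and there is nothing to prove. For odd $p$ it is the
tensor product of a polynomial algebra on even generators and an exterior
algebra on odd generators. The generators are the classes obtained from a basis
of $\widetilde H_*(W)$ by admissible strings of operations $Q_i$, $\beta Q_i$
with $i\ge1$. A string $\beta^{\epsilon_1}Q_{i_1}\beta^{\epsilon_2}Q_{i_2}\cdots$
is admissible when $i_l\le i_{l+1}-\epsilon_{l+1}$ for each $l$. By proposition
4.21 of \cite{MM}, a decomposable primitive class lies in the subalgebra
generated by $p$-th powers, and hence in the polynomial factor.

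If $|y|$ is even and $y^p=0$, then $y$ is in the ideal generated by the odd
generators. It is then decomposable, so it lies in the polynomial factor, and
$y=0$. If $|y|$ is odd, then $y$ is indecomposable. A generator
$\beta^\epsilon Q_i(\cdots)$ has odd degree exactly when $i-\epsilon$ is odd,
and then $i-\epsilon\ge1$. So $\zeta=\beta Q_1$ takes distinct generators of odd
degree to distinct generators. It is also linear, and it preserves decomposables
by the Cartan formula. Hence $\zeta y\ne0$.
\end{proof}

\begin{lemma}\label{retract}
Let $Z$ be the $p$-localization of a finite spectrum whose cells have dimensions
at least $a\ge1$ and less than $pa$. Then $Z$ is a retract of
$\Sigma^\infty\Omega^\infty Z$. Consequently the conclusions of Lemma \ref{free}
hold in $H_*(\Omega^\infty Z)$.
\end{lemma}

\begin{proof}
We use the Goodwillie tower of $\Sigma^\infty\Omega^\infty$ (corollary 1.3 of
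\cite{AK}). This is a natural convergent tower of spectra $P_iZ$ under
$\Sigma^\infty\Omega^\infty Z$, in which $P_1Z=Z$ and the fiber of
$P_iZ\to P_{i-1}Z$ is $D_iZ=(Z^{\wedge i})_{h\Sigma_i}$. All of these spectra
are $p$-local. Let $\lambda$ be an integer which is a primitive root mod $p$,
and let $\psi$ be the endomorphism of the tower induced by multiplication by
$\lambda$ on $Z$. For $i<p$ the natural map $Z^{\wedge i}\to D_iZ$ has a
section, given by the transfer, so $\psi=\lambda^i$ on $D_iZ$.

Now let $f:Z\to P_{i-1}Z$, with $2\le i<p$. The obstruction to lifting
$(\psi-\lambda^i)f$ to $P_iZ$ is $\psi-\lambda^i$ applied to an element of
$[Z,\Sigma D_iZ]$, and so it vanishes. By induction the map
$\prod_{i=2}^{p-1}(\lambda-\lambda^i)$ from $Z$ to $Z$ lifts to $P_{p-1}Z$. This
integer is prime to $p$, so the identity lifts as well. The fiber of
$\Sigma^\infty\Omega^\infty Z\to P_{p-1}Z$ is $(pa-1)$-connected, so there is no
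obstruction to lifting further to $\Sigma^\infty\Omega^\infty Z$. Thus
$\Omega^\infty Z$ is a retract of $Q(\Omega^\infty Z)$ by infinite loop maps,
which gives the last assertion.
\end{proof}

\begin{lemma}\label{detect}
For each power $k$ of $p$ there are a spectrum $T$, which is the
$p$-localization of a finite spectrum with cells in dimensions from $2sk$ to
$2(r-1)k$, and a map $\theta:\Omega^2S\to\Omega^\infty T$, such that
$\theta\circ\Omega^2\pi$ is null-homotopic and $(\Omega\theta)_*z_k\ne0$.
\end{lemma}

\begin{proof}
By the theorem of Mitchell and Richter (theorem 2.1 of \cite{CM}; see also the
introduction of \cite{HY}), $Y$ has a subspace $Y_k$ whose integral homology
maps isomorphically onto the span of the monomials of length at most $k$ in
$b_1,\dots,b_{r-1}$, and $\Sigma^\infty Y_k\to\Sigma^\infty Y$ has a left
inverse. Give $\Sigma^\infty Y_k$ a minimal cell structure, so that its cells
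have dimension at most $2(r-1)k$. Collapse the cells of dimension less than
$2sk$, localize at $p$, and call the result $T$. We obtain a map
$\Sigma^\infty Y\to T$ under which $b_s^k$ has non-zero image. (Note that
$s\le r-1$.) Choose $\nu\in H^{2sk}(T)$ with value $1$ on this image. Let
$\rho:Y\to\Omega^\infty T$ be the adjoint map, and set $\theta=\rho\circ\delta$.
Then $\theta\circ\Omega^2\pi$ is null-homotopic, because
$\delta\circ\Omega^2\pi$ is.

To detect $z_k$ we use the classical transpotence construction. Let
$K=K(\Fp,2sk)$, with fundamental class $\iota$, and let $\Pi$ be the homotopy
fiber of $\iota^p:K\to K(\Fp,2rk)$. There is a fibration sequence
$$
K(\Fp,2rk-1)\xrightarrow{\ i\ }\Pi\longrightarrow K .
$$
Since the map $\iota^p$ becomes null-homotopic after looping, $\Omega i$ has a
left homotopy inverse. Let $\tilde\nu\in H^{2sk}(\Omega^\infty T)$ be the class
induced by $\nu$. Its $p$-th power is a Steenrod operation applied to
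$\tilde\nu$, so it is induced by an element of $H^{2rk}(T)$, and this group is
$0$. Hence $\tilde\nu$ lifts to a map $\ell:\Omega^\infty T\to\Pi$.

Extend $\rho^*\tilde\nu$ to a class $\mu\in H^{2sk}(E)$, so that
$\mu(b_s^k)=1$. Viewing $\Pi$ as a subspace of $K$ by means of a mapping
cylinder, we can extend $\ell\rho$ to a map of pairs $(E,Y)\to(K,\Pi)$ which
represents $\mu$. On homotopy fibers it induces a map
$u:\Omega^2S\to K(\Fp,2rk-1)$ with
\begin{equation}\label{square}
i\circ u\;\simeq\;\ell\circ\theta .
\end{equation}
We claim that $u$ represents $\pm\sigma^*\gamma_k$, where $\sigma^*$ is the
cohomology suspension.

For any based pair $(X,X')$, let $PX$ be the contractible space of paths in $X$
which start at the base point. The homotopy fiber $\Psi$ of $X'\to X$ consists
of the paths which end in $X'$. Evaluation at the end point gives a natural
homomorphism
$$
\epsilon:H^*(X,X')\to H^*(PX,\Psi)\cong\widetilde H^{*-1}(\Psi).
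$$
It is $\sigma^*$ when $X'$ is a point, and it kills the product of a relative
class with any class of positive degree in $H^*(X)$. The defining map
$(K,\Pi)\to(K(\Fp,2rk),*)$ gives a relative class which restricts to $\iota^p$
on $K$, and which $\epsilon$ takes, up to sign, to the fundamental class of
$K(\Fp,2rk-1)$. Since $H^*(E)\to H^*(Y)$ is onto, we may identify $H^*(E,Y)$
with its kernel. By naturality, $\mu^p$ lies in this kernel and $u$ represents
$\pm\epsilon(\mu^p)$.

By the Leray--Hirsch theorem the kernel is the ideal generated by the
$\varpi^*\gamma_l$ with $l\ge1$. So
$$
\mu^p=a\,\varpi^*\gamma_k+\sum_{0<l<k}\varpi^*\gamma_l\cdot\alpha_l,
$$
where $a\in\Fp$ and each $\alpha_l$ has positive degree. Because $k$ is a power
of $p$, the coproduct of $b_r^k$ is $\sum_jb_j^k\otimes b_{r-j}^k$. For $0<l<k$
the class $\varpi^*\gamma_l$ vanishes on every $b_j^k$. So on evaluating at
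$b_r^k$ and using \eqref{frob} we find that $a=\mu(b_s^k)=1$. Thus
$\epsilon(\mu^p)=\epsilon(\varpi^*\gamma_k)=\sigma^*\gamma_k$, as claimed.

It follows that $\Omega u$ represents $\pm\sigma^*\sigma^*\gamma_k$, whose value
on $z_k$ is $\pm\gamma_k(t^k)=\pm1$. So $(\Omega u)_*z_k\ne0$. Since
$(\Omega i)_*$ is injective, \eqref{square} shows that
$(\Omega\theta)_*z_k\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{classes} for $3\le d\le2r$]
Let $k\ge pd$ be a power of $p$, and let $T$ and $\theta$ be as in Lemma
\ref{detect}. For $3\le l\le d$ consider the $(l-2)$-fold loop map
$$
\theta_l=\Omega^{l-2}\theta:\Omega^lS\to\Omega^\infty\Sigma^{2-l}T .
$$
The cells of $\Sigma^{2-l}T$ have dimensions from $a=2sk-l+2\ge1$ to
$a'=2(r-1)k-l+2$, and
$$
pa-a'=2k-(p-1)(l-2)>0 .
$$
So Lemma \ref{retract} applies to $\Sigma^{2-l}T$.

Call a class $w\in H_*(\Omega^lS)$ {\bf detected} if it is primitive, has even
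degree, and satisfies $(\theta_l)_*w\ne0$. A detected class is not in the image
of $(\Omega^l\pi)_*$, since $\theta_l\circ\Omega^l\pi$ is null-homotopic. We
have three ways of finding such classes.

First, $z_k$ is detected, by Lemma \ref{detect}. Second, if $w$ is detected then
so is $w^p$, by Lemma \ref{retract} and the fact that $(\theta_l)_*$ is a ring
homomorphism. Third, let $w\in H_*(\Omega^lS)$ be detected, with $l<d$. By
\eqref{desusp} there is a primitive class $y\in H_*(\Omega^{l+1}S)$ with
$\sigma y=w$. Then $(\theta_{l+1})_*y$ is a primitive class of odd degree, and
it is non-zero because it suspends to $(\theta_l)_*w$. As $l+1\ge4$, the map
$\theta_{l+1}$ is a double loop map, and so commutes with $\zeta$. By Lemma
\ref{retract} the class $\zeta y$ is detected. Its degree is $p|w|-2$.

Thus for any integers $a_3,\dots,a_d\ge0$ there is a detected class in
$H_*(\Omega^dS)$ of degree $2f_d$, where
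$$
f_3=p^{a_3}(rk-1),\qquad f_{l+1}=p^{a_{l+1}}(pf_l-1).
$$
The numbers in parentheses are prime to $p$, so $f_d$ determines
$a_d,\dots,a_3$ and $k$. Let $k$ run through the first $m$ powers of $p$ which
are at least $pd$, and let each $a_l$ run from $0$ to $m-1$. We obtain $m^{d-1}$
primitive classes, none in the image of $(\Omega^d\pi)_*$, whose degrees are
distinct and at most $Cp^{(d-1)m}$.
\end{proof}

\section{Scaling functions and masks which need many selection functions}

The filters used so far need not come from multiresolution analyses. We now
deform them into filters which do. For a smooth low-pass filter $h$ set
$$
\Phi(x)=\prod_{j\ge1}h(B^{-j}x).
$$
We say that $h$ {\bf generates an orthonormal scaling function} if
$\sum_{l\in\Z^n}|\Phi(x+l)|^2=1$ almost everywhere. Then $\Phi$ is the Fourier
transform of the scaling function of a multiresolution analysis. By Cohen's
criterion (\cite{Co}; see \cite{Str} for several variables), this is the case if
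$h$ has no zeros on $B^{-j}D$ for all $j\ge1$, where $D=[-1/2,1/2]^n$.

\begin{theorem}\label{mra}
Suppose that $q\ge3$ and $2\le n<2q-1$. Let $\cL'(L)$ be the set of smooth
filters in $\cL(L)$ which generate orthonormal scaling functions. Then
$\kappa(\cL'(L))\ge c(\log L)^{n-1}$ for all sufficiently large $L$.
\end{theorem}

\begin{proof}
We first construct one filter which vanishes on a cube. The image in $\T^n$ of
$\{0\}\cup\bigcup_{j\ge1}B^{-j}D$ is compact, and its measure is at most
$1/(q-1)<1$. Also $B$ has only finitely many fixed points on $\T^n$. So there is
a small closed cube $R$ in the interior of $I^n$ which is disjoint from this
image, satisfies $BR\cap R=\emptyset$ in $\T^n$, and meets each coset of $F$ at
most once. Let $f\ge0$ be a smooth function on $\T^n$ whose zero set is
$R\cup(F\setminus\{0\})$. Then $\langle f,f\rangle$ has no zeros, and
$h^*=f/\langle f,f\rangle^{1/2}$ is a smooth low-pass filter. If $x\in D$ and
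$B^{-j}x$ represents a point of $F$, then $x\in\Z^n$, and so $x=0$. Hence $h^*$
satisfies Cohen's criterion. Let $\Phi^*$ be its infinite product, and let $U^*$
be the unitary matrix function of a smooth completion of $h^*$.

Given $\omega\in\Lambda_n(L)$, rescale it to the cube concentric with $R$ and of
half the size, and extend it by $e$ to all of $\T^n$. Convolve with a smooth
probability density supported within $c/L$ of $0$, and divide by the norm. For
small $c$ the result $\omega^\flat:\T^n\to S$ is smooth, equals $e$ outside $R$,
and has Lipschitz constant at most $CL$. The map $\omega\mapsto\omega^\flat$ is
homotopic to $J|_{\Lambda_n(L)}$: first shrink the cube, and then use the
normalized straight-line homotopy.

Let $h$ be the filter which corresponds to $U^*\omega^\flat$. It is smooth and
lies in $\cL(CL)$. Multiplication by the fixed matrix function $U^*$ does not
affect the existence of selection functions. So by Lemma \ref{open} and
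\eqref{basic}, this family of filters needs at least $c(\log L)^{n-1}$ of them.

It remains to see that each $h$ generates an orthonormal scaling function. By
\eqref{poly} we have $h(\xi)=h^*(\xi)$ whenever $B\xi\notin R$. In particular
$h$ vanishes on $R$. Thus if $h(B^{-j}x)\ne0$, then $B^{-j}x\notin R$, and so
$h(B^{-j-1}x)=h^*(B^{-j-1}x)$. By induction on the partial products,
\begin{equation}\label{onestep}
\Phi(x)=h(B^{-1}x)\,\Phi^*(B^{-1}x).
\end{equation}
Hence, almost everywhere,
$$
\sum_{l\in\Z^n}|\Phi(x+l)|^2=\sum_{w\in F}|h(B^{-1}x+w)|^2=1 .
$$
\end{proof}

Formula \eqref{onestep} shows that the whole family inherits good properties
from $h^*$. We illustrate this with the most familiar dilation.

\begin{corollary}\label{meyer}
Let $A$ be dilation by $2$ on $\R^n$, with $n\ge2$. The bound of Theorem
\ref{mra} holds for the filters in $\cL'(L)$ for which $\Phi$ is smooth and
supported in $[-4/3,4/3]^n$. If $n$ is even, we may also require the scaling
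functions to be real-valued. For these filters the same lower bound holds for
the number of rules needed to produce the $2^n-1$ associated orthonormal
wavelets, if each rule is continuous as a map into $L^1(\R^n)^{2^n-1}$.
\end{corollary}

\begin{proof}
Let $h^*$ be the tensor product of $n$ copies of a smooth Meyer filter, which is
real, even, and zero on $[1/3,2/3]$. Then $\Phi^*$ is smooth and supported in
$[-2/3,2/3]^n$. The usual tensor product completion has real Fourier
coefficients, so $U^*(-x)=\overline{U^*(x)}$. Let $R$ be a small cube centered
at $(2/5,\dots,2/5)$. Then $h^*$ vanishes on $R'=R\cup(-R)$, and $2R'$ is
disjoint from $R'$ in $\T^n$. The proof of Theorem \ref{mra} applies, and
\eqref{onestep} gives the first assertion.

Let $n$ be even. Modify $\omega^\flat$ by giving it the value
$\overline{\omega^\flat(-x)}$ for $x\in-R$. The resulting filters have real
Fourier coefficients, and \eqref{onestep} still holds, with $R'$ in place of $R$
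in its proof. So the scaling functions are real-valued. Since $n$ and $q=2^n$
are even, both $x\mapsto-x$ on $\R^n$ and complex conjugation on $S$ preserve
orientation. The modified family is therefore homotopic to $J\circ f$, where
$f(\omega)$ is the loop product of $\omega$ with itself. On the homotopy
commutative loop space $\Omega^nS$ this squaring map induces a ring homomorphism
which doubles each primitive class. So it multiplies the product
$w_1\cdots w_M$ used in the proof of Theorem \ref{main} by $2^M$. As $p$ divides
$2^n-1$ it is odd, and Lemma \ref{cup} gives the same bound as before.

Finally, the wavelets $\psi_i$ associated with $h$ are related to its high-pass
filters by $\hat\psi_i(2x)=h_i(x)\Phi(x)$, and so
$$
h_i(x)=\sum_{l\in\Z^n}\hat\psi_i(2x+2l)\,\overline{\Phi(x+l)} .
$$
This sum has boundedly many non-zero terms, and on our family $\Phi$ depends
continuously on $h$, by \eqref{onestep}. Thus a rule which is continuous into
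$L^1$ gives a selection function.
\end{proof}

We turn to inputs which are given by finitely many numbers. For
$0<\varepsilon<1$ let $\mathcal M(N,\varepsilon)$ be the set of trigonometric
polynomials $f$ of degree at most $N$ in each variable such that $f(0)=1$,
$f=0$ on $F\setminus\{0\}$, and $|\langle f,f\rangle-1|<\varepsilon$. By a {\bf
computation tree} we mean, as in \cite{Sm}, a finite tree which operates on real
numbers, here the real and imaginary parts of the coefficients of $f$, by
arithmetic operations and by branching on inequalities.

\begin{corollary}\label{tree}
Suppose that $q\ge3$ and $2\le n<2q-1$, and fix $\varepsilon\in(0,1)$. Consider
a computation tree which, for each $f\in\mathcal M(N,\varepsilon)$, returns the
coefficients of trigonometric polynomials $f_1,\dots,f_r$ such that
$f,f_1,\dots,f_r$ is a module basis of $C(\T^n)$. If $N$ is sufficiently large,
then the tree has at least $c(\log N)^{n-1}$ leaves.
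\end{corollary}

\begin{proof}
The output is continuous on the set of inputs which reach a given leaf. By the
Gram--Schmidt process, the number of leaves is therefore at least
$\kappa(\varphi)$, where $\varphi(f)=f/\langle f,f\rangle^{1/2}$. Given
$\omega\in\Lambda_n(L)$, convolve $J\omega$ with a Jackson kernel of degree at
most $cN$, and add a constant vector to restore the value $e$ at $0$. This
changes $J\omega$ by at most $CL/N$. If $L$ is a small enough multiple of
$\varepsilon N$, then \eqref{poly} turns the result into an element of
$\mathcal M(N,\varepsilon)$. We obtain a continuous map
$\Lambda_n(L)\to\mathcal M(N,\varepsilon)$, whose composition with $\varphi$ is
homotopic to $J$ by the normalized straight-line homotopy. Now apply Lemma
\ref{open} and \eqref{basic}.
\end{proof}

Two questions remain open. Our proof of Corollary \ref{tree} needs
$\varepsilon>0$, and we do not know whether it has an analogue for the
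trigonometric polynomials with $\langle f,f\rangle=1$ exactly. Nor have we
determined where, between the bounds of Theorem \ref{main} and Proposition
\ref{upper}, the true rate of growth of $\kappa(\cL(L))$ lies.

\end{document}
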